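\documentclass[11pt]{article}
\usepackage{amsmath,latexsym,booktabs}
\usepackage[letterpaper,hmargin=1in,vmargin=1in]{geometry}
\newcommand{\tab}{\hspace{.25in}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{proof}{\par\noindent\emph{Proof:} }{\quad$\Box$\medbreak}

\begin{document}

\title{Optimal Profit through Speedup in the\\ Directed Traveling Repairman Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instance of the directed traveling repairman problem consists of asymmetric travel distances that obey the triangle inequality and a set of requests, each with a profit and a time window. A route earns the profits of the requests that it reaches during their windows. Let $h$ be the largest number of pairwise disjoint windows that lie inside any one window. A deterministic polynomial-time algorithm is presented that, at speedup $O(h)$, earns at least the full profit of an optimal route at unit speed. Constant speedup therefore suffices for unit windows, and speedup $O(D)$ suffices for window lengths between $1$ and $D$. The algorithm calls a recent subroutine of Zhao and Xiao for routes without windows. It also yields an $O(h)$-approximation to the least speed at which every request can be served. The linear dependence is optimal: unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm earns the optimal profit with a speedup bounded by a computable function in $o(h)$ or in $o(D)$.
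\end{abstract}

\section{Introduction}

A repairman who falls behind on his appointments can try to make up for it by hurrying. If he passes a client too early, he can drive on and come back. Coming back, however, is not always as cheap as going forward. Streets may run one way, and a machine that switches quickly from one product to another may need a long cleaning before it can switch back. We ask how much hurrying is worth in such settings.

In the \emph{traveling repairman problem}, each \emph{service request} has a location, a profit, and a time window. A \emph{service run} earns the profit of each request that it visits during its window. The problem is also known as orienteering with time windows. In its companion, the \emph{speeding deliveryman problem}, every request must be served and the speed is to be minimized. Frederickson and Wittman \cite{FW1} gave constant approximations to both problems for unit windows on undirected graphs. They then studied the range between the two \cite{FW2,FW3}, measuring a repairman with \emph{speedup} $s$ against an optimal run at unit speed. With unit windows on a tree, for example, their algorithm earns a third of the optimal profit at $s=1$ and all of it at $s=4$.

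These algorithms \emph{trim} each unit window to a half-open period of length $1/2$, taken from a fixed partition of time. The analysis makes up the loss by racing forward and backward along an optimal run. In a directed graph no speedup makes up this loss. Take three requests with windows $[0,1]$, $[-1/2,1/2]$, and $[-1,0]$. Let the distance be zero from each to the next and enormous in the other direction. All three can be served at time $0$. Trimming puts their periods in the opposite order, and then only one can be served. The approach is also tied to windows of comparable lengths, with bounds that worsen as the ratio of the lengths grows.

We show that speedup still recovers all of the profit, and we determine the order of the speedup needed for arbitrary windows. Define the \emph{nesting number} $h$ of an instance to be the largest number of pairwise disjoint windows contained in a single window. On any directed metric, our algorithm finds in polynomial time a run at speedup $O(h)$ whose profit is at least that of an optimal run at unit speed (Theorem~\ref{thm:main}). The degree of the polynomial does not depend on $h$. The nesting number is small in many cases of interest.
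\begin{itemize}
\item If all windows have the same length, or if they all share an instant, then $h=1$.
\item If a window that opens earlier never closes later, then $h\le 2$, whatever the lengths.
\item If the lengths lie between $1$ and $D$, then $h\le D$.
\end{itemize}
We know of no earlier polynomial-time algorithm that attains the optimal profit at constant speedup on directed graphs with unit windows. The same algorithm gives an $O(h)$-approximation to the directed deliveryman problem, and it allows service times. On the other side, a computable speedup in $o(h)$, or even in $o(D)$, cannot guarantee the optimal profit in polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{thm:lower}). For the deliveryman, a ratio of $h^{1-\epsilon}$ is NP-hard to achieve.

The guiding idea is that racing backward is either possible or unnecessary. Where an optimal run cannot be retraced cheaply, distances alone tell us which part of the run may serve a request, and no trimming is needed. Where it can be retraced, we find a long period that contains no whole window. Detours during that period serve every request whose window meets its middle half, and we recurse on the two sides. The difficulty is that each level of the recursion places a further restriction on the requests available below it, so that a dynamic program would seem to need the entire history. We show that the subproblems can be chosen so that the newest restriction on each side implies all the older ones.

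The closest earlier work is that of Zhao and Xiao \cite{ZX}, and we use it in two ways. First, we call their algorithm for directed routes without windows, which matches the optimal profit while exceeding a length budget by a constant factor. Second, their reduction from paths to tours \cite[Sect.~3]{ZX} splits a route into reversible stretches and rules out double counting with tests on a balanced tree. Our Lemmas~\ref{lem:balanced} and~\ref{lem:disjoint} and the first part of Lemma~\ref{lem:return} adapt that argument to time windows. The detours are the racing pattern of \cite{FW1,FW2}. Blauth and Mousavi \cite{BM} also use cheap returns to postpone visits, in their constant approximation for directed latency. What is new here is the recursion inside a stretch, the merging rule that keeps its subproblems few, and the retiming that charges for all of its levels only once.

Most other work on time windows keeps the speed fixed and gives up profit. Polylogarithmic approximations were given in \cite{BBCM} for undirected graphs and in \cite{CKP} for directed graphs. Zhao and Xiao \cite{ZX} improve the ratio to $O(\sqrt{\log n/\log\log n})$ for $n$ requests and show that no constant ratio is possible unless $\mathrm{P}=\mathrm{NP}$. For unit windows, their orienteering algorithm combined with trimming earns a constant fraction of the optimum. Speedup as a means of analysis comes from scheduling \cite{KP}. For nonpreemptive jobs on one machine with no setup times, constant speedup suffices to meet any feasible set of windows in polynomial time \cite{BCKPSS}. Our results show how this changes when asymmetric setup times are present.

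In Sect.~\ref{sec:prelim} we state the problem and the subroutine that we need. In Sect.~\ref{sec:blocks} we introduce the subproblems, and in Sect.~\ref{sec:alg} we give the algorithm. We analyze its speed in Sect.~\ref{sec:speed} and its profit in Sect.~\ref{sec:profit}. In Sect.~\ref{sec:other} we treat the deliveryman and some other variants. Sect.~\ref{sec:lower} contains the lower bounds.

\section{Service Runs, Divisions, and Events}
\label{sec:prelim}

Let $V$ be a set of $n$ requests, each at a node of its own. The distances $d(u,v)$ are finite and nonnegative, with $d(v,v)=0$, and they obey the triangle inequality. They need not be symmetric, and distinct nodes may be at distance zero. Request $v$ has a profit $\pi(v)\ge0$ and a closed window $W_v=[r_v,e_v]$. All numbers are rational and written in binary. A run at speed $s$ is a sequence of distinct requests $v_1,v_2,\ldots$ with times $t_i\in W_{v_i}$ such that $d(v_i,v_{i+1})\le s(t_{i+1}-t_i)$. As in \cite{FW2}, a run may start and end anywhere. Let OPT be the largest profit of a run at speed~$1$.

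We use the following result for routes without windows. The profit of a walk counts each node once, and the two ends of a walk may coincide.

\begin{proposition}[{\cite[Theorem 4]{ZX}}]
\label{prop:stroll}
There are a constant $\alpha\ge1$ and a deterministic polynomial-time algorithm with the following property. Given a directed metric with nonnegative profits, nodes $x$ and $y$, and a budget $B\ge d(x,y)$, it finds a walk from $x$ to $y$ of length at most $\alpha B$ whose profit is at least that of every walk from $x$ to $y$ of length at most $B$.
\end{proposition}

We write STROLL$(x,y,U,B)$ for this algorithm when the profits outside the set $U$ are set to zero. We say that the call \emph{credits} the requests of $U$ that its walk visits.

Rather than divide time evenly, we divide it according to the windows. As long as some window contains no \emph{division}, take such a window with the earliest deadline and place a division at that deadline.

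\begin{lemma}
\label{lem:divisions}
Every window contains at least one division and at most $h+1$.
\end{lemma}
\begin{proof}
The divisions $\tau_1,\tau_2,\ldots$ are created in increasing order, and for $k>1$ the window that creates $\tau_k$ lies in $(\tau_{k-1},\tau_k]$. A window with $h+2$ divisions would thus contain $h+1$ pairwise disjoint windows.
\end{proof}

Next we restrict the times of service. Cut each interval between consecutive window endpoints into $2n+2$ equal parts. Let $T$ consist of the window endpoints and the cut points, so that $|T|=O(n^2)$.

\begin{lemma}
\label{lem:grid}
Some run at speed $2$ has profit OPT and serves requests only at times in $T$.
\end{lemma}
\begin{proof}
Let $a<b$ be consecutive window endpoints. The service times of an optimal run cut $[a,b]$ into at most $n+1$ pieces. Replace the length $g$ of each piece by the least multiple of $(b-a)/(2n+2)$ that is at least $g/2$. The new lengths sum to at most $b-a$, and we add any remainder to the last piece. Doing this for all $a$ and $b$ keeps each service time in its window and shrinks no difference of times by more than half.
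\end{proof}

From here through Sect.~\ref{sec:profit}, we halve all distances, so that the run of Lemma~\ref{lem:grid} has unit speed. We call this run $R^*$.

An \emph{event} is a pair $p=(v,t)$ with $t\in T\cap W_v$. We write $t(p)$ for its time, and we let $p$ stand for its node in distances. Write $p\to q$ if $d(p,q)\le t(q)-t(p)$. This relation is reflexive and transitive. The \emph{duration} of the pair is $t(q)-t(p)$. Two times are \emph{close} if some window contains both. A pair $p\to q$ is \emph{reversible} if its times are close and
\[
d(q,p)\le 7\,\bigl(t(q)-t(p)\bigr).
\]
We write $p\prec q$ if $p\to q$ and the pair is not reversible.

\section{Blocks and Certified Chains}
\label{sec:blocks}

Our dynamic program solves subproblems independently and adds their profits. It must therefore keep two subproblems from claiming the same request, even when its guesses have nothing to do with $R^*$.

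A \emph{frame} is a set of the form $\{v: r_v\ge L,\ e_v\le R\}$. There are $O(n^2)$ different frames, and $V$ is one of them. A \emph{block} is a tuple $\beta=(w,x,y,z,F)$, where $F$ is a frame and $w\to x\to y\to z$ are events. Either or both of $w$ and $z$ may be absent. The block stands for a part of a run that begins with $x$ and ends with $y$, and its duration is $t(y)-t(x)$. The events $w$ and $z$ guard it against the earlier and later parts of the run. Let $p=(v,t)$ be an event with $x\to p\to y$. We say that
\begin{itemize}
\item $p$ \emph{leaks left} if $w$ is present, $t(w)\in W_v$, and $d(p,w)+d(w,x)\le 7\,(t-t(x))$;
\item $p$ \emph{leaks right} if $z$ is present, $t(z)\in W_v$, and $d(y,z)+d(z,p)\le 7\,(t(y)-t)$.
\end{itemize}
The \emph{territory} $S(\beta)$ is the set of requests $v\in F$ that have an event $p$ with $x\to p\to y$ that leaks in neither direction. Such an event is a \emph{witness} for $v$.

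A \emph{chain} is a sequence of blocks $\beta_i=(w_i,x_i,y_i,z_i,F_i)$, for $1\le i\le m$, in which $z_i=x_{i+1}$, $w_{i+1}=y_i$, and $y_i\prec x_{i+1}$ for every $i<m$. It runs from $x_1$ to $y_m$. We would like to require that $x_i\prec x_j$ for all $i<j$, but a dynamic program cannot test every pair. Instead, call a chain \emph{certified} if $m=1$, or if there is a $k<m$ such that $\beta_1,\ldots,\beta_k$ and $\beta_{k+1},\ldots,\beta_m$ are certified and
\begin{equation}
\label{eq:cert}
t(x_k)\le\frac{t(x_1)+t(x_m)}2\le t(x_{k+1}),\qquad
x_1\prec x_{k+1},\qquad x_k\prec x_{k+1},\qquad x_k\prec x_m .
\end{equation}
Some $k$ always satisfies the condition on times. Hence a chain with $x_i\prec x_j$ for all $i<j$ is certified.

\begin{lemma}
\label{lem:balanced}
In a certified chain, let $i\le j$, and let $M$ be the largest duration of a pair $x_f\prec x_g$ with $i\le f<g\le j$, or $0$ if there is none. Then $t(x_j)-t(x_i)\le5M$.
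\end{lemma}
\begin{proof}
We show by induction on $m$ that this bound holds, and that it improves to $2M$ when $i=1$ or $j=m$. The case $i=j$ is trivial. Otherwise take $k$ as in (\ref{eq:cert}). If $j\le k$ or $i>k$, apply the induction hypothesis to one of the two subchains. So let $i\le k<j$.

The pairs $x_1\prec x_{k+1}$ and $x_k\prec x_m$ each have duration at least $(t(x_m)-t(x_1))/2$. This gives the bound $2M$ when $i=1$ or $j=m$. In general, the range from $i$ to $j$ consists of a suffix of the first subchain, the pair $x_k\prec x_{k+1}$, and a prefix of the second subchain. Its duration is thus at most $2M+M+2M$.
\end{proof}

\begin{lemma}
\label{lem:disjoint}
The blocks of a certified chain have pairwise disjoint territories.
\end{lemma}
\begin{proof}
Suppose that $v$ has witnesses $p$ in $\beta_i$ and $q$ in $\beta_j$, where $i<j$. Let $\ell=t(q)-t(p)$. The sequence
\[
p\to y_i\to x_{i+1}\to\cdots\to y_{j-1}\to x_j\to q
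\]
begins and ends at the node $v$, and all of its times lie in $W_v$. Suppose that $f$ precedes $g$ in this sequence, and let $\delta=t(g)-t(f)$. Going from $g$ to $q$ and then from $p$ to $f$ shows that $d(g,f)\le\ell-\delta$. The times of $f$ and $g$ are close, so $f\prec g$ implies $7\delta<\ell-\delta$, that is, $\delta<\ell/8$.

Since $p$ does not leak right in $\beta_i$,
\[
7\,(t(y_i)-t(p))<d(y_i,x_{i+1})+d(x_{i+1},q)\le\ell-(t(y_i)-t(p)).
\]
Thus $t(y_i)-t(p)<\ell/8$, and in particular $\ell>0$. Likewise $t(q)-t(x_j)<\ell/8$, because $q$ does not leak left in $\beta_j$. The pair $y_i\prec x_{i+1}$ has duration less than $\ell/8$, and Lemma~\ref{lem:balanced} gives $t(x_j)-t(x_{i+1})\le5\ell/8$. These four durations sum to $\ell$, which is a contradiction.
\end{proof}

\section{An Algorithm for Arbitrary Windows}
\label{sec:alg}

Let $\beta=(w,x,y,z,F)$ be a block with $a=t(x)<t(y)=b$. Removing the divisions from the open interval $(a,b)$ leaves a collection of open intervals, the \emph{periods} of $\beta$. Fix a longest one, $(u,u+\lambda)$, and call it the \emph{main period}. Set $\Lambda=(h+2)\lambda$.

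\begin{lemma}
\label{lem:period}
Any two close times in $[a,b]$ differ by at most $\Lambda$. Any window that meets the main period contains $u$ or $u+\lambda$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:divisions}, a window meets at most $h+2$ periods, and no window lies inside a period.
\end{proof}

We partition the territory of $\beta$ into four sets:
\begin{align*}
U_1&=\{v\in S(\beta): e_v\le u+\lambda/4\}, &
U_2&=\{v\in S(\beta): r_v\le u,\ e_v>u+\lambda/4\},\\
U_4&=\{v\in S(\beta): r_v\ge u+3\lambda/4\}, &
U_3&=S(\beta)\setminus(U_1\cup U_2\cup U_4).
\end{align*}
The windows of $U_2\cup U_3$ meet the open middle half of the main period. Those of $U_2$ contain $u$. Those of $U_3$ contain $u+\lambda$ and open before $u+3\lambda/4$. We serve $U_2$ and $U_3$ with one call to STROLL each, and we pass $U_1$ and $U_4$ to chains of shorter blocks.

The procedure EVALUATE gives each block a \emph{value}. It uses CHAIN$(x,y,U)$, which finds a certified chain from $x$ to $y$ of largest total value, among those that have at most $n$ blocks and whose territories all lie in $U$. A maximum over no choices is $-\infty$.

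\begin{center}
\begin{tabular}{l}
\toprule
\textbf{EVALUATE(block $\beta=(w,x,y,z,F)$)}\\
\midrule
\tab If $t(x)=t(y)$, the value is the profit of STROLL$(x,y,S(\beta),0)$.\\
\tab Otherwise,\\
\tab\tab Find the main period $(u,u+\lambda)$ and the sets $U_1,U_2,U_3,U_4$.\\
\tab\tab For all events $y'$ and $x'$ such that $x\to y'\to x'\to y$,\\
\tab\tab $t(y')\le u+\lambda/4$, $t(x')\ge u+3\lambda/4$, and $d(y',x')\le90\Lambda$,\\
\tab\tab\tab Add the values and profits of CHAIN$(x,y',U_1)$, STROLL$(y',y',U_2,90\Lambda)$,\\
\tab\tab\tab STROLL$(y',x',U_3,90\Lambda)$, and CHAIN$(x',y,U_4)$.\\
\tab\tab The value is the largest sum. Record the choices that attain it.\\
\bottomrule
\end{tabular}
\end{center}

The recorded choices form a forest, in which the children of a block are the blocks of its two chains. They also describe a \emph{tentative route}. For a block of duration zero, this route is the walk of length zero found by STROLL. For any other block, it follows the first chain and waits at $y'$ until time $u+\lambda/4$. It takes the two walks during the second and third quarters of the main period, waits at $x'$ until time $t(x')$, and follows the second chain. Between consecutive blocks of a chain it travels directly, at speed at most $1$. Each walk has length at most $90\alpha\Lambda$ and is allotted time $\lambda/4$. The speed of the tentative route is thus at most $360\alpha(h+2)$.

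The tentative route may reach a request of $U_2$ too late, or a request of $U_3$ too early. The last step of the algorithm corrects this. A main period in the forest is \emph{principal} if it is not contained in the main period of an ancestor.

\begin{center}
\begin{tabular}{l}
\toprule
\textbf{DIRECTED-SPEEDUP}\\
\midrule
\tab Find the divisions and the events.\\
\tab Run EVALUATE on every block, in order of increasing duration.\\
\tab Take the best CHAIN$(x,y,V)$ over all events $x$ and $y$, and form its tentative route.\\
\tab For each principal period $(u,u+\lambda)$,\\
\tab\tab Perform the first half of its travel at double speed, during $[u,u+\lambda/4]$.\\
\tab\tab Wait until time $u+3\lambda/4$.\\
\tab\tab Perform the second half at double speed, during $[u+3\lambda/4,u+\lambda]$.\\
\bottomrule
\end{tabular}
\end{center}

Here the first half ends with the walk for $U_2$, and the second half begins with the walk for $U_3$.

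\begin{lemma}
\label{lem:time}
DIRECTED-SPEEDUP runs in polynomial time.
\end{lemma}
\begin{proof}
There are $O(n^3)$ events and hence polynomially many blocks. The blocks of a chain from $x$ to $y'$, or from $x'$ to $y$, have smaller duration than $\beta$, so their values are known when they are needed. To compute CHAIN, discard the blocks that lie outside the given range of times or whose territories are not contained in $U$. Then tabulate the best certified chain for each first block, last block, and number of blocks. Whether two certified chains can be joined as in (\ref{eq:cert}) depends only on their first and last blocks, so the table can be filled in order of the number of blocks.

In the final forest, the blocks of positive duration occupy distinct intervals with endpoints in $T$, and any two of these are nested or have disjoint interiors. There are thus $O(|T|)$ of them, each with at most $2n$ children.
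\end{proof}

\section{Analysis of Speed}
\label{sec:speed}

We first show that the output is a valid run. The retiming doubles the speed only once, however deep the forest may be.

\begin{lemma}
\label{lem:sound}
The output of DIRECTED-SPEEDUP has speed at most $720\alpha(h+2)$ with respect to the halved distances. It serves every credited request during its window, and its profit is at least the value of the chosen chain.
\end{lemma}
\begin{proof}
By induction on duration, the requests credited by a block and its descendants are distinct, lie in its territory, and have total profit equal to its value. This holds because the sets $U_1,\ldots,U_4$ are disjoint and, by Lemma~\ref{lem:disjoint}, so are the territories within each chain. The same lemma applies to the chosen chain. Thus no profit is counted twice.

The main period of a descendant of $\beta$ contains no division, so it lies inside one period of $\beta$. It is therefore either contained in the main period of $\beta$ or disjoint from it. Blocks of which neither is an ancestor of the other have disjoint main periods. It follows that the principal periods are pairwise disjoint and that every main period lies in one of them. The retiming is thus well defined and at most doubles the speed.

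Let $v$ be credited by a block $\hat\beta$, at time $t$ of the tentative route. If $\hat\beta$ has duration zero, then $t\in W_v$, since $v$ has a witness at that time. Otherwise $t$ lies in the main period $(\hat u,\hat u+\hat\lambda)$ of $\hat\beta$, and $W_v$ meets this period. If $t>e_v$, then $v$ is in the set $U_2$ of $\hat\beta$, and so
\begin{equation}
\label{eq:late}
t\le\hat u+\hat\lambda/2\quad\mbox{and}\quad e_v>\hat u+\hat\lambda/4 .
\end{equation}
If $t<r_v$, then $v$ is in the set $U_3$ of $\hat\beta$, and so
\begin{equation}
\label{eq:early}
t\ge\hat u+\hat\lambda/2\quad\mbox{and}\quad r_v<\hat u+3\hat\lambda/4 .
\end{equation}

If $t$ lies in no principal period, then $\hat\beta$ has duration zero and $t$ is not moved, so we are done. Let $t$ lie in the principal period $(u,u+\lambda)$ of a block $\beta$. Throughout that period the tentative route belongs to $\beta$, so $\hat\beta$ is $\beta$ or one of its descendants. Hence $v\in S(\beta)$. The main period of $\hat\beta$, if it has one, lies in $(u,u+\lambda)$. In either case $W_v$ meets $(u,u+\lambda)$.

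Suppose that $v$ is credited in the first half. Then $v$ is in the set $U_1$ or $U_2$ of $\beta$, and Lemma~\ref{lem:period} gives $u\in W_v$. The new time of service is $(u+t)/2$, which lies in $[u,t]$. This suffices if $t\le e_v$. Otherwise (\ref{eq:late}) and $u\le\hat u$ give $(u+t)/2\le\hat u+\hat\lambda/4<e_v$.

Suppose that $v$ is credited in the second half. Then $v$ is in the set $U_3$ or $U_4$ of $\beta$, and $u+\lambda\in W_v$. The new time is $(t+u+\lambda)/2$, which lies in $[t,u+\lambda]$. This suffices if $t\ge r_v$. Otherwise (\ref{eq:early}) and $u+\lambda\ge\hat u+\hat\lambda$ show that the new time is at least $\hat u+3\hat\lambda/4>r_v$.
\end{proof}

\section{Analysis of Profit}
\label{sec:profit}

We now exhibit a chain of value at least OPT. Let $p_1\to p_2\to\cdots$ be the events of $R^*$, and write $t_i=t(p_i)$. A \emph{segment} $[i,k]$ is the sequence $p_i,\ldots,p_k$, and a \emph{step} is a pair of consecutive events. The step from $p_j$ to $p_{j+1}$ is \emph{covered in} $[i,k]$ if there is a reversible pair $p_f\to p_g$ with $i\le f\le j<g\le k$. Cutting a segment at its uncovered steps leaves its \emph{stretches}, some of which may be single events. Each step of a stretch is covered in that stretch. If $p$ and $q$ lie in different stretches, with $p$ first, then $p\prec q$.

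Our blocks will be stretches, except that we sometimes merge the first few or the last few stretches of a segment. Call a segment $[i,k]$ \emph{returnable} if one of the following holds for some index $g$ with $i\le g\le k$.
\begin{itemize}
\item[(a)] Every step of $[g,k]$ is covered in $[g,k]$, and $d(p_g,p_i)\le8(t-t_i)$ for some time $t\in[t_g,t_k]$ that is close to $t_i$.
\item[(b)] Every step of $[i,g]$ is covered in $[i,g]$, and $d(p_k,p_g)\le8(t_k-t)$ for some time $t\in[t_i,t_g]$ that is close to $t_k$.
\end{itemize}
A stretch satisfies (a) with $g=i$ and $t=t_i$. Reversing both time and the arcs exchanges (a) and (b).

\begin{lemma}
\label{lem:return}
Let $[i,k]$ be returnable, and suppose that close times in $[t_i,t_k]$ differ by at most $\Lambda$. Then every step of $[i,k]$ has duration at most $\Lambda$, and for $i\le f\le j\le k$,
\[
d(p_j,p_f)\le15\,(t_j-t_f)+39\Lambda .
\]
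\end{lemma}
\begin{proof}
By symmetry assume (a). Each step of $[g,k]$ lies within a reversible pair, and $t_g-t_i\le t-t_i\le\Lambda$. This bounds the durations of the steps.

First let $g\le f<j$. Take a minimal family of reversible pairs in $[g,k]$ that covers the steps of $[f,j]$. Write them as index ranges $[a_1,b_1],\ldots,[a_m,b_m]$ from left to right. Minimality gives $a_{l+1}\le b_l<a_{l+2}$, as well as $a_1\le f<a_2$ and $b_{m-1}<j\le b_m$, whenever these indices exist. The family spans a duration $\delta\le t_j-t_f+2\Lambda$. From $p_j$, go forward to $p_{b_m}$, jump back to $p_{a_m}$, go forward to $p_{b_{m-1}}$, jump back to $p_{a_{m-1}}$, and so on, finally going forward from $p_{a_1}$ to $p_f$. The forward parts share no step, so they cost at most $\delta$. No step lies in three of the ranges, so the jumps cost at most $14\delta$. Hence $d(p_j,p_f)\le15(t_j-t_f)+30\Lambda$.

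Now let $f<g$. If $j>g$, go from $p_j$ to $p_g$ as above. Otherwise go forward to $p_g$, at a cost of at most $\Lambda$. Then jump to $p_i$ for at most $8\Lambda$, and go forward to $p_f$ for at most $\Lambda$.
\end{proof}

A block $(w,p_i,p_k,z,F)$ is \emph{good} for the segment $[i,k]$ if the segment is returnable and no event of the segment whose request is in $F$ leaks. All such requests then lie in the territory. We call them the \emph{share} of the block.

Suppose that we cut a segment at some of its uncovered steps. We form a block from each part, with the neighboring events of $R^*$ as the guards at each cut. No event leaks through such a guard. Indeed, let $w$ and $x$ be the events on the two sides of a cut, and let $p=(v,t)$ be an event of the part that begins with $x$. Then $w\prec p$. If $t(w)\in W_v$, the two times are close, and so
\begin{equation}
\label{eq:guard}
d(p,w)>7\,(t-t(w))\ge7\,(t-t(x)).
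\end{equation}
Thus $p$ does not leak left, and the argument on the right is symmetric. The blocks also form a certified chain, since events in different parts are related by $\prec$.

The next lemma contains the merging rule. It is the reason that two guards suffice for a block at any depth of the recursion.

\begin{lemma}
\label{lem:inherit}
Let $\beta=(w,p_i,p_k,z,F)$ be a good block of positive duration, with main period $(u,u+\lambda)$. Let $y'$ be the last event of its segment with time at most $u+\lambda/4$. There is a certified chain of at most $n$ good blocks from $p_i$ to $y'$ whose territories lie in $U_1$ and whose shares partition the part of the share of $\beta$ in $U_1$. The same holds for $U_4$, with a chain to $p_k$ from the first event $x'$ of the segment with time at least $u+3\lambda/4$.
\end{lemma}
\begin{proof}
We treat $U_1$, since the construction for $U_4$ is its mirror image. Let $F'=\{v\in F: e_v\le u+\lambda/4\}$, which is a frame. Divide the segment from $p_i$ to $y'$ into its own stretches. Call a stretch $[g,g']$ \emph{exposed} if some event $q$ with $p_g\to q\to p_{g'}$ leaks left in $\beta$. The event $q$ need not belong to $R^*$. If any stretch is exposed, merge the last exposed stretch and all the stretches before it into a single part. Every other stretch is a part by itself.

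Form a block with frame $F'$ from each part, using neighboring events as the guards at the cuts. The first block keeps the left guard $w$ of $\beta$, if there is one. The last block has no right guard. As noted above, these blocks form a certified chain.

We check that the blocks are good. Only the merged part could fail to be returnable. Let $[g,g']$ be its last stretch, exposed by $q=(v,t)$. Then $t\in[t_g,t_{g'}]$. Also $W_v$ contains $t(w)$ and $t$, hence $t_i$, so $t$ is close to $t_i$. Finally,
\[
d(p_g,p_i)\le d(p_g,q)+d(q,w)+d(w,p_i)\le(t-t_g)+7(t-t_i)\le8(t-t_i).
\]
Thus (a) holds. No event of $R^*$ leaks at a cut, by (\ref{eq:guard}). The test for leaking left in the first block is the same as in $\beta$, and $F'\subseteq F$. So every block is good.

Now let $q$ be a witness for a request $v$ in one of the new blocks. We claim that it is also a witness in $\beta$. Certainly $v\in F$ and $p_i\to q\to p_k$. The event $q$ does not leak right in $\beta$, because $e_v\le u+\lambda/4<t_k$. If $q$ is a witness in the first block, it does not leak left in $\beta$, because the two tests agree. If it is a witness in a later block, it does not leak left in $\beta$, because that block is a stretch that is not exposed. Hence $v\in U_1$.

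Finally, $R^*$ serves each request of the share of $\beta$ that lies in $F'$ no later than $y'$. Each such request is therefore in the share of exactly one new block.
\end{proof}

\begin{lemma}
\label{lem:value}
The value of a good block is at least the profit of its share.
\end{lemma}
\begin{proof}
We use induction on the duration. If it is zero, the segment is itself a walk of length zero that visits the share, and Proposition~\ref{prop:stroll} applies.

Otherwise take $y'$ and $x'$ from Lemma~\ref{lem:inherit}. By that lemma and the induction hypothesis, the two calls to CHAIN return at least the profit of the share in $U_1$ and in $U_4$.

Let $[f,j]$ consist of the events of the block's segment with times in
\[
[\,u+\lambda/4-\Lambda,\ u+3\lambda/4+\Lambda\,].
\]
Then $t_j-t_f\le3\Lambda$. A request of the share in $U_2\cup U_3$ has a window that meets the middle half of the main period, so its event lies in $[f,j]$ by Lemma~\ref{lem:period}. The events $y'$ and $x'$ also lie in $[f,j]$, since no step lasts longer than $\Lambda$. Race forward from $y'$ to $p_j$, return to $p_f$, and race forward to $y'$. This closed walk visits all of $[f,j]$. By Lemma~\ref{lem:return}, its length is at most $3\Lambda+(45+39)\Lambda=87\Lambda$. Continuing to $x'$ adds at most $3\Lambda$.

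Hence EVALUATE considers the pair $y',x'$, and its two calls to STROLL earn at least the profit of the share in $U_2$ and in $U_3$.
\end{proof}

\begin{theorem}
\label{thm:main}
On any directed metric, with windows of nesting number $h$, DIRECTED-SPEEDUP finds in polynomial time a run at speedup $1440\alpha(h+2)$ whose profit is at least OPT. Here $\alpha$ is the constant of Proposition~\ref{prop:stroll}.
\end{theorem}
\begin{proof}
Form a block with frame $V$ from each stretch of the whole of $R^*$. Use neighboring events as guards, with no guards at the two ends. These blocks are good, they form a certified chain, and their shares partition the requests served by $R^*$. By Lemma~\ref{lem:value}, the chosen chain has value at least OPT. Lemmas~\ref{lem:time} and~\ref{lem:sound} now give the result, with a further factor of $2$ in speed for restoring the original distances.
\end{proof}

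\section{The Deliveryman and Other Variants}
\label{sec:other}

When every request can be served, Proposition~\ref{prop:stroll} can be replaced by an older result. There is a polynomial-time constant-factor approximation to the shortest walk between two given nodes, possibly equal, that visits a given set of nodes in a directed metric \cite{STV,FS}. Let $\alpha'$ be its ratio.

\begin{theorem}
\label{thm:delivery}
On any directed metric, if some run at unit speed serves every request, then a run at speedup $1440\alpha'(h+2)$ that does so can be found in polynomial time. The directed speeding deliveryman problem has a polynomial-time $O(h)$-approximation.
\end{theorem}
\begin{proof}
Give every request profit $1$. In place of STROLL$(x,y,U,B)$, approximate the shortest walk from $x$ to $y$ through all of $U$. Return it if its length is at most $\alpha'B$, and return the direct arc otherwise. Lemmas~\ref{lem:time} and~\ref{lem:sound} hold with $\alpha'$ in place of $\alpha$.

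We claim that each good block used in Sect.~\ref{sec:profit} has its territory equal to its share. In the top chain the territories are disjoint, and they contain shares that partition $V$, so the claim holds there. If it holds for a block, then the chain of Lemma~\ref{lem:inherit} has disjoint territories in $U_1$ that contain shares partitioning $U_1$, and likewise for $U_4$. The claim thus passes to the children. Consequently each walk exhibited in Lemma~\ref{lem:value} visits the entire set given to STROLL, and the substitute credits that entire set.

For the second statement, scale the input to integers. An ordering $v_1,\ldots,v_n$ is feasible at speed $s>0$ exactly when, for all $i\le j$, its length from $v_i$ to $v_j$ is at most $s(e_{v_j}-r_{v_i})$. The optimal speed, if positive and finite, is thus a ratio of integers with polynomially many bits. It suffices to try polynomially many powers of $2$ as the unit speed. If the optimal speed is zero, a small enough trial speed gives a run that uses only arcs of length zero.
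\end{proof}

Less speed still earns a fraction of the profit, which gives a trade-off in the manner of \cite{FW2}.

\begin{corollary}
For every integer $s\ge2$, a run at speedup $O(s)$ with profit at least $\mathrm{OPT}/(1+\lfloor\log_s(h+1)\rfloor)$ can be found in polynomial time.
\end{corollary}
\begin{proof}
Put a request in class $j$ if its window contains at least $s^j$ and fewer than $s^{j+1}$ divisions. By Lemma~\ref{lem:divisions}, there are at most $1+\lfloor\log_s(h+1)\rfloor$ classes. Each has nesting number less than $s$. Apply Theorem~\ref{thm:main} to each class and keep the best run.
\end{proof}

A prescribed starting node and starting time $t_0$ can also be enforced. Discard the parts of windows before $t_0$. Add a request with window $[t_0,t_0]$ whose profit exceeds all the others combined, at a copy of the starting node that is too far from every other node to be entered. This raises $h$ by at most $1$.

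Service times are handled as follows. Suppose that request $v$ needs $c_v$ units of uninterrupted work inside its window, and that speedup applies to work as well as to travel. This is scheduling on one machine with release dates, deadlines, and sequence-dependent setup times that obey the triangle inequality.

\begin{corollary}
With service times, a schedule at speedup $O(h)$ whose profit is at least the optimum at unit speed can be found in polynomial time.
\end{corollary}
\begin{proof}
Discard each request whose work is longer than its window. For $u\ne v$, use the distance $c_u/2+d(u,v)+c_v/2$. The midpoints of the services in an optimal schedule form a run at unit speed for these distances. Conversely, consider a run at speed $s\ge1$ for these distances that serves $v$ at time $t$. It leaves the interval from $t-c_v/(2s)$ to $t+c_v/(2s)$ free for $v$. Since $t\in W_v$ and $c_v\le e_v-r_v$, one half of this interval lies in $W_v$. The work can be done in that half at speed $2s$.
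\end{proof}

For example, with integer data we may take the windows $[r_v,r_v+\Phi]$ and search for the integer $\Phi$ by bisection. Constant speedup then attains the optimal maximum flow time on such a machine.

\section{Lower Bounds on Speedup}
\label{sec:lower}

Both lower bounds use one construction. Let $H$ be an acyclic digraph with terminal pairs $(a_1,b_1),\ldots,(a_k,b_k)$, where each $b_i$ is reachable from $a_i$. Let $G\ge4$ be an integer, and set $D=(k+1)G+1$.

For $0\le i\le k$, add a \emph{corridor}, which is a directed path $c_{i,0},\ldots,c_{i,G}$ with arcs of length $1$. For $1\le i\le k$, add arcs from $c_{i-1,G}$ to $a_i$ and from $b_i$ to $c_{i,0}$. These arcs and the arcs of $H$ have length zero. Take shortest-path distances, with distance $D^2$ where there is no path. Node $c_{i,g}$ has the window $[iG+g,\,iG+g+1]$, and each node of $H$ has the window $[0,D]$. All window lengths lie between $1$ and $D$, so $h\le D$.

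\begin{lemma}
\label{lem:corridor}
For any paths $P_i$ from $a_i$ to $b_i$ in $H$, some run at unit speed serves all corridor nodes and all nodes of $P_1,\ldots,P_k$. Conversely, if a run at speed at most $G/4$ serves all corridor nodes, then the nodes of $H$ that it serves lie in the union of $k$ such paths.
\end{lemma}
\begin{proof}
For the first statement, serve $c_{i,g}$ at time $iG+g$ and traverse $P_i$ at time $iG$.

For the second, the run has no time to cover a distance of $D^2$, so it can be expanded into a walk in the digraph. Every cycle contains an entire corridor and so has length at least $G$. List the corridor nodes by $i$ and then by $g$, and let $u$ and $w$ be consecutive in this list. Then $d(u,w)\le1$. Their windows lie in an interval of length $2$, so the walk covers at most $G/2$ between the two services. If $w$ were served first, there would be a cycle of length at most $G/2+1<G$. The corridor nodes are therefore served in order, and between consecutive services the walk crosses no entire corridor. Within a corridor it must use the single arc from $u$ to $w$. From $c_{i-1,G}$ to $c_{i,0}$ it must follow a path of $H$ from $a_i$ to $b_i$. Finally, no arc enters $c_{0,0}$ and none leaves $c_{k,G}$.
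\end{proof}

\begin{theorem}
\label{thm:lower}
Let $s$ be a computable function with $s(D)=o(D)$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm finds a run at speedup $s(D)$ with profit at least OPT for all $D$ and all directed instances with window lengths between $1$ and $D$. The same holds for speedup $s(h)$.
\end{theorem}
\begin{proof}
Deciding whether $k$ terminal pairs in an acyclic digraph can be joined by arc-disjoint paths is W[1]-hard with parameter $k$ \cite{Slivkins}. Given an instance, identify the nodes with their positions in a topological order and give them profit $0$. Subdivide each arc $(u,w)$ by a node of profit $w-u$, and call the result $H$. Every path from $a_i$ to $b_i$ has profit $b_i-a_i$. A union of $k$ such paths thus has profit $\sum_i(b_i-a_i)$ exactly when the paths share no arc of the original digraph.

Replacing $s(D)$ by its maximum over the integers up to $D$, we may assume that $s$ is nondecreasing. Since $s(D)=o(D)$, we can compute from $k$ alone an integer $G\ge4$ with $s((k+1)G+1)\le G/4$. Apply the construction, and give each corridor node more profit than all of $H$. A run with profit at least OPT serves every corridor node. By Lemma~\ref{lem:corridor}, such a run at speedup $s(D)$ earns $\sum_i(b_i-a_i)$ in $H$ if and only if the disjoint paths exist. The size of the instance is polynomial in $G$ and the size of $H$, so a polynomial-time algorithm would put the disjoint paths problem in FPT. The statement for $h$ follows because $s(h)\le s(D)$.
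\end{proof}

\begin{theorem}
For every fixed $\epsilon$ with $0<\epsilon<1$, it is NP-hard to approximate the directed speeding deliveryman problem within $D^{1-\epsilon}$ for window lengths between $1$ and $D$, and hence within $h^{1-\epsilon}$.
\end{theorem}
\begin{proof}
Three-dimensional matching on sets $X$, $Y$, $Z$ of size $k$ remains NP-complete when the triples are \emph{pairwise consistent} \cite[problem SP1]{GJ}. This means that $(x,y,z)$ is a triple whenever each two of its elements occur together in some triple. We may assume that every element occurs in a triple. Let $H$ have the nodes $X\cup Y$ and a terminal pair $(a_z,b_z)$ for each $z\in Z$. Include the arcs $(a_z,x)$, $(x,y)$, and $(y,b_z)$ whenever the two elements concerned occur together in a triple. The paths from $a_z$ to $b_z$ correspond exactly to the triples that contain $z$. Thus $k$ paths, one for each pair, can cover $H$ if and only if there is a perfect matching.

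Take $G=\lceil(12k)^{1/\epsilon}\rceil$. Then $D\le3kG$, and so $D^{1-\epsilon}\le G/4$. By Lemma~\ref{lem:corridor}, unit speed suffices to serve every request if there is a perfect matching, and speed $D^{1-\epsilon}$ does not suffice otherwise.
\end{proof}

\section{Conclusion}

Speedup can recover the whole optimal profit even when a repairman cannot retrace his steps and the windows have very different lengths. On directed graphs, unless $\mathrm{FPT}=\mathrm{W}[1]$, the speedup needed for this in polynomial time grows linearly with the nesting number. We have made no attempt to reduce our constants or the high degree of the running time, and the best constant for unit windows remains open. Our lower bound concerns the full profit and running times whose degree is independent of $h$. It would be interesting to know how much less speed is needed if a small fraction of the profit may be lost, or if time $n^{O(h)}$ is allowed.

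\end{document}
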